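# A Short Proof of the Multi-Mode Demand Test for EDF Scheduling of Mixed-Criticality Real-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed-criticality system, a job that overruns its budget causes a mode switch, which drops some tasks and changes the budgets and deadlines of the others. Gu and Easwaran gave a sufficient schedulability test for such systems on one processor, under EDF with virtual deadlines and for any number of criticality levels. Its derivation uses four types of carry-over job and seven cases of shifted release patterns. In this paper we give a self-contained proof of the same test, with the same bound on the interval length, from one invariant on waiting times and two cases. Tasks have constrained deadlines and integer parameters, and their virtual deadlines are at least their budgets and do not decrease with the mode. A rounding step extends the proof to real release and execution times. An example shows that integer budgets are needed.

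## 1. Introduction

Safety-critical platforms often host applications that are certified to different levels of assurance. The mixed-criticality (MC) model of Vestal [2007] therefore gives each task several execution budgets. A common way to schedule such tasks is earliest deadline first (EDF) with virtual deadlines [Baruah et al. 2012]. Critical jobs are given early deadlines in the lower modes, so that they have time left if an overrun raises the mode.

Ekberg and Yi [2012; 2014] analyzed this scheduler with demand bound functions (dbf), one mode at a time. They bounded the work carried over a mode switch by considering how the schedule would have continued without the switch. Easwaran [2013] bounded the demand on both sides of the switch together, for two criticality levels. Gu and Easwaran [2020, Theorem 4.2] extended that approach to any number of levels. Their multi-mode test needs at most three release patterns per task.

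The only argument for the multi-mode test that we know of is the original one. It presents the theorem as an extension of the result of Ekberg and Yi, and classifies carry-over jobs by four types and four conditions. It then slides a periodic release pattern along the time axis, in two lemmas with seven cases in all. The cases arise because the demand jumps when a deadline crosses the mode switch or an end of the interval.

**Contribution:** We prove the test for the model of Section 2 without using any earlier schedulability result. Three choices simplify the argument.

- We prove by induction on the mode that no job waits longer than its relative virtual deadline minus its budget. This gives both schedulability and the carry-over bound, within a single schedule.
- We split the interval where the processor last ran a job whose deadline in the analyzed mode is too late to matter. This need not be the mode switch, and it leaves only two kinds of job.
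- We move the jobs that a task actually released, keeping their number fixed. Their demand is then bounded by a monotone function in one case and by a function with a single peak in the other. Sporadic releases need no separate treatment.

**Other Related Work:** Several ingredients are inherited. The busy-interval method is classical [Baruah et al. 1990], and our invariant is the familiar condition of non-negative laxity. The carry-over term $\delta$ below is due to Ekberg and Yi [2012]. For two levels, Easwaran [2013] and Gu et al. [2015] align the last deadline with the end of the interval, and treat a task that does not run after the switch as a low-criticality task. The comparison of slopes in Appendix A.2 occurs in case (C3) of the proof of Lemma 4.3 of Gu and Easwaran [2020]. Here it settles all four cases of that proof at once. Other approaches include the analysis across levels of Zhang et al. [2014] and the exact dual-criticality test of Picard et al. [2024].

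Section 2 gives the model and Section 3 recalls the test. Section 4 derives the theorem from three lemmas, which are proved in the Appendix.

## 2. Task and Scheduling Model

### 2.1 MC Task Model

A task $\tau_i$ of the task set $\tau$ has a minimum release separation $T_i$, a relative deadline $D_i$ and a criticality level $L_i$. For each $1\le k\le L_i$ it has a budget $C_i^k$ and a virtual deadline $D_i^k$. These parameters are positive integers, and

$$C_i^1\le\dots\le C_i^{L_i},\qquad D_i^1\le\dots\le D_i^{L_i}\le D_i\le T_i,\qquad C_i^k\le D_i^k .$$

A job of $\tau_i$ needs at most $C_i^{L_i}$ units of execution. Let $M=\max_i L_i$. We put $C_i^0=D_i^0=0$, and $D_i^k=\infty$ for $k>L_i$. We write $y^+=\max\{y,0\}$.

Gu and Easwaran focus on integer releases and enumerate integer switch times. We likewise take time to be discrete until Appendix A.4, which allows real release and execution times.

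### 2.2 Mode Switch

The system runs on one preemptive unit-speed processor and starts in mode 1. In mode $k$, the tasks with $L_i<k$ are dropped. The processor runs a pending job with the least value of $r+D_i^k$, where $r$ is the job's release time. Ties are broken arbitrarily.

When a job has received $C_i^k$ units without finishing, mode $k+1$ begins at once. Several switches may occur at the same instant. The system returns to mode 1 when the processor becomes idle. The task set is *schedulable* if, in every run, each job finishes by $r+D_i$ unless it has been dropped by then.

It suffices to consider one busy period and the jobs released in it. Mode $k$ occupies $[S_k,S_{k+1}]$, where $S_1$ is the start of the busy period. The last mode reached ends with the busy period.

## 3. Background: The Multi-Mode DBF Based Test

When a mode $m$ and a task $\tau_i$ are understood, we write $T=T_i$ and

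$$(a,b,c)=(C_i^{m-2},C_i^{m-1},C_i^m),\qquad(\alpha,\beta,\gamma)=(D_i^{m-2},D_i^{m-1},D_i^m).$$

For $m=1$ only $c$ and $\gamma$ are used, and the test uses the classical function

$$dbf_{MM}(\tau,S,e,1)=\sum_i\Big(\Big\lfloor\frac{e-\gamma}{T}\Big\rfloor+1\Big)c. \tag{1}$$

Now let $m\ge2$, $L_i\ge m-1$ and $1\le S\le e$. Put

$$\delta(r)=(a-\alpha-r)^+ .$$

This function is non-increasing and vanishes for $r\ge0$. The *pattern* $\rho\in[-T,0]$ consists of the releases $r=\rho+jT$ for $j\ge0$. A release outside $[-\alpha,e-\beta]$ has charge $q(r)=0$. Inside that range, its charge is given by the first line that applies:

$$q(r)=\begin{cases}
b-\delta(r)&\text{if }L_i\ge m\text{, and either }r+\beta<S\text{ or }(j\ge1\text{ and }r+T\le S),\\
c-\delta(r)&\text{if }r+\gamma\le e,\\
\min\{b-\delta(r),\,(S-r^+)^+\}&\text{otherwise.}
\end{cases}\tag{2}$$

Let $DEM_i(\rho)$ be the total charge of the pattern. Then $dbf_{MM}(\tau_i,S,e,m)$ is the largest value of $DEM_i$ at

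$$\rho_1=a-\alpha,\qquad\rho_2=((e-\beta)\bmod T)-T,\qquad\rho_3=((e-\gamma)\bmod T)-T,$$

where $\rho_3$ is used only if $L_i\ge m$. The sum over all tasks with $L_i\ge m-1$ is $dbf_{MM}(\tau,S,e,m)$.

This restates Equations (5)–(9) and Appendix A.1 of Gu and Easwaran [2020], using $\min\{a,r+\alpha\}=a-\delta(r)$. Their jobs $J_i^A$ and $J_i^C$ have $j=0$. Their jobs $J_i^B$ and $J_i^D$ have $j\ge1$ and $r\le S<r+T$. We have made three conventions explicit: level-0 parameters are zero, mode 1 uses $D_i^1$, and their job count $n_m$ is never negative.

The interval lengths to be tested are bounded as follows. Let $U_k=\sum_{L_i\ge k}C_i^k/T_i$. For $m=1$, take $e_1^{max}=\sum_i c(1-\gamma/T)/(1-U_1)$. For $m\ge2$, take the value in their Appendix A.3:

$$e_m^{max}=\frac{\sum_{L_i\ge m-1}K_i}{1-\max\{U_{m-1},U_m\}},\qquad
K_i=\begin{cases}2b(1-b/T)&\text{if }L_i=m-1,\\ b(1-b/T)+c(2-\gamma/T)&\text{if }L_i\ge m.\end{cases}$$

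If a denominator is not positive, the bound is $\infty$. The bounds are pseudo-polynomial when every $U_k$ is at most a fixed constant below 1.

## 4. Correctness of the Multi-Mode Test

**Theorem 4.1** (Gu and Easwaran [2020]). *A task set $\tau$ as in Section 2 is schedulable if*

$$dbf_{MM}(\tau,S,e,m)\le e$$

*for all integers $1\le m\le M$ and $1\le S\le e\le e_m^{max}$.*

Let $x(t)$ be the execution that a job has received by time $t$. While the job is pending, its *waiting time* $t-r-x(t)$ never decreases. We shall prove the following invariant for every mode $k$.

> $\mathbf I(k)$: At every $t\in[S_k,S_{k+1}]$, each pending job with $L_i\ge k$ has waiting time at most $D_i^k-C_i^k$.

Under $\mathbf I(k)$, such a job has $t<r+D_i^k$ if $x(t)<C_i^k$. Whenever time passes in mode $k$, all pending jobs have received less than their budgets, since otherwise the mode would have been raised. So $\mathbf I(k)$ has two consequences.

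- **(P1)** In mode $k$, a job runs only before $r+D_i^k$.
- **(P2)** A job that is waiting in mode $k$ just before time $t$ has $x(t)<C_i^k$ and $t<r+D_i^k$.

In particular, the invariants together imply schedulability.

### 4.1 Demand of individual jobs

The next definition records all that we need from a schedule in which the invariant fails.

**Definition 4.2** (Overload). An *overload* of mode $m\ge2$ consists of integers $0\le s<e$ and finitely many jobs of tasks with $L_i\ge m-1$. Each job has an integer release time $r\in[-\alpha,e-\beta]$ and a demand $w>0$. Releases of the same task are at least $T$ apart, and the demands sum to more than $e$. Each job is assigned one of two kinds.

- A *heavy* job has $r+\beta>s$, $\ r+\gamma\le e$ and $w\le c-\delta(r)$.
- A *light* job has $w\le b-\delta(r)$, and $w$ is at most the length of $[0,s)\cap[r,r+\beta)$.

**Lemma 4.3.** *Suppose that $\mathbf I(k)$ holds for all $k<m$ and that $\mathbf I(m)$ fails. If $m=1$, then (1) exceeds $e$ for some $e\ge1$. If $m\ge2$, then mode $m$ has an overload.*

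The proof is in Appendix A.1.

### 4.2 Demand of a single task

Consider the jobs of one task in an overload. If the last one is light, it is released before $s$, because its demand is positive. Every earlier job then has $r+\beta\le r+T<s$ and cannot be heavy. Hence there are only two cases: **the last job is heavy, or all the jobs are light.** Pattern $\rho_3$ covers the first case, and patterns $\rho_1$ and $\rho_2$ cover the second.

**Lemma 4.4.** *In an overload, the total demand of $\tau_i$ is at most $dbf_{MM}(\tau_i,S,e,m)$, where $S=\max\{s,1\}$.*

The proof is in Appendix A.2.

### 4.3 Demand of the task set

The same two cases bound the length of an overload.

**Lemma 4.5.** *Every overload of mode $m$ has $e<e_m^{max}$.*

The proof is in Appendix A.3.

*Proof of Theorem 4.1.* Suppose that some invariant fails, let $m$ be the least such mode, and apply Lemma 4.3. If $m=1$, then (1) exceeds $e$. Removing the floors gives $e<U_1e+\sum_i c(1-\gamma/T)$, so $e<e_1^{max}$. If $m\ge2$, summing Lemma 4.4 over the tasks gives $dbf_{MM}(\tau,S,e,m)>e$, and $1\le S\le e<e_m^{max}$ by Lemma 4.5. Both cases contradict the hypothesis. ∎

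**Discussion:** Lemma 4.4 concerns the demand in an overload. It does not say that the chosen patterns maximize the formula $DEM_i$, and they need not. For example, let $L_i=m-1$, $T=\alpha=\beta=10$, $a=2$, $b=8$, $S=2$ and $e=15$. Then $DEM_i(\rho_1)=DEM_i(\rho_2)=2$, whereas $DEM_i(-10)=4$. The excess is harmless, because a task cannot execute for four units in $[0,2)$.

The original statement leaves the integrality of the budgets implicit. The following example shows that it cannot be dropped.

**Example 4.6.** Consider the following tasks, whose virtual deadlines equal their deadlines.

| Task | $T_i$ | $C_i$ | $D_i$ | $L_i$ |
|---|---|---|---|---|
| $\tau_1$ | 5 | $(0.25,\ 0.75)$ | 5 | 2 |
| $\tau_2$ | 100 | $9.5$ | 10 | 1 |

In either mode the total charge is at most $0.75\lfloor e/5\rfloor+9.5\lfloor(e+90)/100\rfloor$. This is at most $e$ for every positive integer $e\ne10$.

At $e=10$, the function (1) equals 10. For $m=2$ and $e=10$, task $\tau_2$ is charged $\min\{9.5,S\}$. Task $\tau_1$ is charged $1.5$ if $S\le5$, $1$ if $6\le S\le9$, and $0.5$ if $S=10$. So the test passes.

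Now release both tasks at time 0 with requirements $0.25$ and $9.5$, and release $\tau_1$ again at time 5 with requirement $0.75$. If ties favor the earlier release, the last job finishes at $10.5$ and misses its deadline.

## 5. Conclusions

For constrained-deadline tasks with integer parameters and ordered virtual deadlines, the multi-mode test follows from an invariant on waiting times. A failure of the invariant produces an overload with two kinds of job. The three release patterns of the test arise from maximizing one monotone function and one single-peaked function. Neither the test nor its range of interval lengths has to be changed.

## A. Appendix

### A.1 Demand of carry-over jobs

*Proof of Lemma 4.3.* Let the job $J^*$ violate $\mathbf I(m)$ at time $t$, and let $e$ be its absolute virtual deadline in mode $m$. Call a job *urgent* if $r+\gamma\le e$. The intervals below are taken within the busy period and may be empty.

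Let $[s,t)$ be the longest interval ending at $t$ in which only urgent jobs run. If $m=1$ or $s>S_m$, put the origin of time at $s$. Otherwise, put it at the start of the longest interval ending at $s$ in which only jobs with $r+\beta\le e$ run.

Count $J^*$ and all the jobs that run in $[0,t)$. Give $J^*$ the demand $w=c-x(0)$, and give every other counted job the demand $w=x(t)-x(0)$. The demands sum to $t+c-x(t)$, where $c$ and $x$ refer to $J^*$. The violation says exactly that this sum exceeds $e$.

If $m=1$ or $s>S_m$, every counted job is urgent and has $r\ge0$. Indeed, an urgent job pending in mode $m$ just before $s$ would make EDF run an urgent job there, contrary to the choice of $s$. For $m=1$, the total demand is therefore at most (1), and $e\ge1$, as required. From now on let $m\ge2$. Every counted job has $r+\beta\le e$.

**Jobs released before the origin.** We claim that every counted job satisfies

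$$\delta(r)\le x(0)\le a\qquad\text{or}\qquad 0<w\le a-\delta(r). \tag{3}$$

If $r\ge0$, then $\delta(r)=x(0)=0$. If $r<0$, then $0\le s\le S_m$ and the job is pending just before 0. The mode at that moment is not $m-1$, since EDF would then be running a job with $r+\beta\le e$, contrary to the choice of origin. So $m\ge3$ and $0\le S_{m-1}$.

If the job is unfinished at $S_{m-1}$, then $x(0)\le a$. Its waiting time at 0 is at most its waiting time at $S_{m-1}$, so $\mathbf I(m-2)$ gives $-r-x(0)\le\alpha-a$. This is the first alternative. Otherwise the job ran only in modes up to $m-2$, and (P1) gives $0<w\le\min\{a,r+\alpha\}=a-\delta(r)$. This proves (3).

Both alternatives give $\delta(r)\le a$, that is, $r\ge-\alpha$.

**The two kinds.** The interval $[0,s)$ is empty or ends by $S_m$. By (3), each counted job therefore receives at most $b-\delta(r)$ units in it, and by (P1) it receives them within $[r,r+\beta)$. A job that is not urgent, or that finishes by $s$, has no other demand. It is light.

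The remaining jobs, including $J^*$, are urgent and unfinished at $s$. They have $w\le c-x(0)$, so $w\le c-\delta(r)$ by (3). They also have $r+\beta>s$. This is clear if $r\ge s$. If $r<s$, then $s\le S_m$, and by the choice of $s$ the job is waiting just before $s$, so (P2) applies in a mode below $m$. These jobs are heavy.

Finally, $J^*$ gives $s<r+\beta\le e$. Discarding any job of zero demand leaves an overload. ∎

### A.2 The release patterns

*Proof of Lemma 4.4.* Let the jobs of $\tau_i$ have releases $r_1<\dots<r_n$ and total demand $W$. We may assume that $n\ge1$.

**(C1): The last job is heavy.** Let $[\,\cdot\,]$ denote the indicator of a condition. Each job has $w\le h(r)$, where

$$h(r)=b-\delta(r)+(c-b)\,[\,r+\beta>s\,].$$

The function $h$ is non-decreasing, and $r_j\le p_j:=e-\gamma-(n-j)T$. Hence $W\le\sum_j h(p_j)$.

The points $p_j$ lie in $[-\alpha,e-\gamma]$ and belong to pattern $\rho_3$, so each is charged by one of the first two lines of (2). If $p_j+\beta>s$, the first line can apply only when $s=0$ and $T=1$, and then $b=c$. Thus $h(p_j)\le q(p_j)$ for every $j$, and $W\le DEM_i(\rho_3)$.

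**(C2): All the jobs are light.** The intervals $[r_j,r_j+\beta)$ are disjoint, so $W\le s$. Since $r_{j+1}\ge r_1+jT$, we also have $W\le G(r_1)$, where

$$G(y)=b-\delta(y)+\sum_{j=1}^{n-1}\min\{b,(s-y-jT)^+\}.$$

The sum is the total length to the left of $s$ of the disjoint intervals $[y+jT,\,y+jT+b)$. As $y$ grows, it falls at a rate between 0 and 1. The term $b-\delta(y)$ rises at rate 1 until $y=a-\alpha$ and is constant afterwards. So $G$ is non-decreasing up to $a-\alpha$ and non-increasing beyond it. Because $r_1\le e-\beta-(n-1)T$, it follows that

$$G(r_1)\le G(p),\qquad\text{where } p=\min\{a-\alpha,\ e-\beta-(n-1)T\}\in[-\alpha,0].$$

The points $p,p+T,\dots,p+(n-1)T$ lie in $[-\alpha,e-\beta]$, and all but the first are non-negative. They all belong to pattern $\rho_1$ or all to pattern $\rho_2$. Every line of (2) is at least the third line, and $S\ge s$. That pattern therefore has total charge at least

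$$\min\{b-\delta(p),s\}+\sum_{j=1}^{n-1}\min\{b,(s-p-jT)^+\}\ \ge\ \min\{G(p),s\}\ \ge\ W.\qquad∎$$

### A.3 Upper bound on the interval length

*Proof of Lemma 4.5.* Keep the notation of Appendix A.2.

In case (C1), all releases lie in $[-T,e-\gamma]$, and the heavy ones lie in $[s-T,e-\gamma]$. Hence

$$W\le b\Big(\frac{e-\gamma}{T}+2\Big)+(c-b)\Big(\frac{e-s-\gamma}{T}+2\Big)\le s\,\frac bT+(e-s)\,\frac cT+K_i .$$

In case (C2), let $v\le2b$ be the combined demand of the first and last jobs, counted once if $n=1$. Let $n'=(n-2)^+$. Then $W\le v+n'b$ and $s\ge v+n'T$. For $n\ge2$, the second inequality holds because the first demand is at most $r_2$ and the last is at most $s-r_n$. Hence

$$W-s\,\frac bT\le v\Big(1-\frac bT\Big)\le2b\Big(1-\frac bT\Big)\le K_i .$$

Summing over the tasks gives

$$e<sU_{m-1}+(e-s)U_m+\sum_iK_i\le e\max\{U_{m-1},U_m\}+\sum_iK_i.\qquad∎$$

This completes the proof in discrete time.

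### A.4 Real release and execution times

**Proposition A.1.** *Theorem 4.1 remains true when release times and execution requirements are real, provided that the task parameters are integers.*

*Proof.* As usual, a bounded interval contains finitely many context switches. Appendix A.1 does not use integrality. For $m=1$, the function (1) is unchanged when $e$ is replaced by $\lfloor e\rfloor$, so the test fails as before. For $m\ge2$ we obtain an overload with real values of $s$, $e$ and the releases. We tighten it and then round it by the standard device of a common random shift.

**Tightening.** Among the violators of $\mathbf I(m)$, choose $J^*$ with the earliest virtual deadline $e$. By $\mathbf I(m-1)$ we have $e\ge S_m$. If $J^*$ violates the invariant after $e$, it also does so at $e$, so we may take $t\le e$. By (P1) and the choice of $J^*$, no job runs in $[0,t)$ after its own deadline $r+\gamma$.

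Lower the demand of $J^*$ to $x(t)-x(0)+(e-t)+\varepsilon$, for a small $\varepsilon>0$. The total demand becomes $e+\varepsilon$. Every heavy job now has

$$w\le\eta:=b-\delta(r)+\min\{s+c-b,\ r+\gamma\}-s .$$

Indeed, we already know that $w\le c-\delta(r)$. Apart from $\varepsilon$, the job's demand is at most $b-\delta(r)$ before $s$ and at most $r+\gamma-s$ afterwards. For $J^*$ the bound before $s$ is strict, because $x(0)\ge\delta(r)$ and $x(s)<b$, and this absorbs $\varepsilon$.

For a light job, the two conditions on $w$ together say that

$$w\le\lambda:=\min\big\{s,\ r+\beta,\ \max\{r+b,\ b-\delta(r)\}\big\}-r^+ .$$

**Rounding.** Take $\theta$ uniform in $[0,1)$, and apply $y\mapsto\lfloor y+\theta\rfloor$ to $s$, $e$ and all the releases. This map has mean $y$, is monotone, fixes the integers, and commutes with minima, maxima and the addition of integers. Since $b-\delta(r)=\min\{b,r+b+\alpha-a\}$, the new value of each $\eta$ and $\lambda$ has the old value as its mean.

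For some $\theta$, the new bounds therefore sum to more than the new $e$. Use them as demands, and discard the jobs of zero demand. The result satisfies Definition 4.2, except that $s<e$ and $r+\beta>s$ may have become equalities.

If $s\ge1$, Appendices A.2 and A.3 apply with $h$ replaced by

$$b-\delta(r)+\min\{c-b,\ r+\gamma-s\}\,[\,r+\beta\ge s\,].$$

This function is non-decreasing. It is also at most $q$ at each $p_j$: if $r+\beta\ge s$ and the first line of (2) applies, then $r+T\le s$, and so $r+\gamma=s$. Elsewhere those proofs use only the weak inequalities. So the test fails.

If $s=0$, only heavy jobs remain. If they all have $r+\beta>0$, they form an overload. Otherwise some job has $r=-\beta$. Since $r\ge-\alpha$, this forces $\alpha=\beta\ge1$, so $m\ge3$ and $\delta(r)=a\ge1$. Add 1 to $e$ and to all the releases, and give every job the demand $c-\delta(r)$. No demand falls, and the demand of that job rises by at least 1, so we again have an overload. In both cases the test fails by Lemmas 4.4 and 4.5. ∎
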